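\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{\large\bf Integrability threshold for strong solutions of stochastic equations with variable delays and additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study stochastic differential equations with nondegenerate additive Brownian noise whose drift is a Borel function of the state at finitely many deterministic past times. These times vary measurably, and they may cross each other or reach the present. Suppose that their occupation density is in $L^p$ and that the drift is locally in $L^q$ along the driftless process. We first prove that solutions with square integrable drift are pathwise unique and strong if $(1-1/p)(1-1/q)>1/2$, in every dimension and for any number of delays. Then we show that, for $q\ge2$, this fails whenever $(1-1/p)(1-1/q)<1/2$. The case of equality is left open. For bounded drifts, $p=2$ is therefore the exponent that separates Veretennikov's theorem from Tsirelson's counterexample. Finally, for $p>2$, we obtain optimal delayed feedback controls, adapted to the noise, for a mean-field problem with additive control and bounded measurable data that are Lipschitz in the law and convex in the control.

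\section{Introduction}

We consider stochastic differential equations with finitely many variable delays:
\begin{equation}\label{sde}
\begin{cases}
dX_t=\big[b(t,X_{\tau_1(t)},\dots,X_{\tau_k(t)})+v_t\big]dt+\sigma(t)\,dB_t, & t\in[0,T],\\
X_t=\xi_t, & t\in[-\delta,0].
\end{cases}
\end{equation}
Here $B$ is a $d$-dimensional Brownian motion, $v$ is an open-loop control, and $\sigma$ is deterministic, bounded and uniformly elliptic. The drift $b$ and the deterministic times $\tau_i(t)\le t$ are only assumed to be Borel. We write $X_{\tau(t)}=(X_{\tau_1(t)},\dots,X_{\tau_k(t)})$.

Equation \eqref{sde} is suggested by the generalized mean-field delay control problem of Guo, Xiong and Zheng \cite{GXZ}, with state equation
\[
dX_t=b(t,X_t,X_{t-\delta},P_{X_t},P_{X_{t-\delta}},v_t,v_{t-\delta})\,dt+\sigma\,dB_t .
\]
Their existence theorem and maximum principle concern Lipschitz coefficients and controls adapted to the noise. A feedback acting on late measurements, such as a relay, makes the drift discontinuous in the delayed state. To know that this feedback is an admissible control, one needs a strong solution of the closed-loop equation. With additive noise and the laws frozen, that equation has the form \eqref{sde}.

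Two classical results concern \eqref{sde} with bounded $b$, $v=0$ and $\sigma=I$, and they point in opposite directions. Zvonkin \cite{Zv} and Veretennikov \cite{Ve} proved that there is a unique strong solution when $k=1$ and $\tau_1(t)=t$. Tsirelson \cite{Ts} found an equation with no strong solution, in which $k=2$ and $\tau_1,\tau_2$ are step functions. If all nonzero delays $t-\tau_i(t)$ are bounded away from zero, Veretennikov's theorem can be applied step by step. Otherwise there may be no first step, as in the pantograph equation $dX_t=b(t,X_t,X_{t/2})dt+dB_t$. We ask which property of the delays rules out Tsirelson's phenomenon.

The answer given here involves the occupation density $\rho$ of the delays, defined by
\begin{equation}\label{occ}
\sum_{i=1}^k\int_0^T g(\tau_i(t))\one_{\{\tau_i(t)>0\}}\,dt=\int_0^Tg(s)\rho(s)\,ds\qquad\text{for all Borel }g\ge0 .
\end{equation}
Boundedness of $\rho$ is the retarded form of condition (C2) of \cite{GXZ}, which Peng and Yang \cite{PY} introduced to solve anticipated backward equations. Let $\rho\in L^p$, and let $b$ be locally in $L^q$ along the driftless process (Hypothesis \ref{Hb}). Theorem \ref{main} shows that solutions with $\int_0^T|b(t,X_{\tau(t)})|^2dt<\infty$ a.s.\ are pathwise unique, and strong for admissible $v$, provided
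\begin{equation}\label{pq}
\Big(1-\frac1p\Big)\Big(1-\frac1q\Big)>\frac12 .
\end{equation}
This condition depends neither on $d$ nor on $k$. The delays need not be continuous, monotone or separated from each other. Theorem \ref{sharp} gives a scalar equation with one continuous delay and no strong solution whenever $q\ge2$ and the opposite strict inequality holds. In particular, Veretennikov's theorem extends to all delays with $\rho\in L^p$ if $p>2$, and it does not if $p<2$. We do not settle the case of equality in \eqref{pq}, and we do not treat state-dependent diffusion coefficients.

Concerning equations without delay, Krylov and R\"ockner \cite{KR} extended Veretennikov's theorem to integrable drifts, and Davie \cite{Da} proved uniqueness path by path for bounded drifts. Hess-Childs and Rowan \cite{HR} showed that pathwise uniqueness can fail for drifts of negative H\"older regularity. Luo and Zhao \cite{LZ} studied strong solvability and its failure for critical equations. Concerning equations with delay, Bachmann \cite{Ba} treated the sum of a singular drift in the present state and a functional of the past, under structural conditions on the latter. Ba\~nos, Haferkorn and Proske \cite{BHP} pointed to Tsirelson's example as the obstacle to measurable dependence on the past. They obtained strong solutions for a class of such drifts after inserting an additional fractional noise into the argument of the drift. No additional noise is needed in \eqref{sde}.

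Our proof does not use a Kolmogorov equation. We smooth $b$ at scale $2^{-N}$ and linearize along the segment between two solutions. Their difference then solves a linear Volterra equation whose forcing term is exponentially small in $N$. In the Faber--Schauder basis, the Volterra operator is the sum of a small operator and one whose squared Hilbert--Schmidt norm is $o(N)$ along a subsequence. Carleman's determinant inequality \cite[Section XI.6]{DS} then bounds the resolvent by $e^{o(N)}$, so the difference vanishes. The estimates of the operator are multi-point relatives of the basic estimate of \cite{Da}. They come from a decomposition of Brownian motion with finite range of dependence. The idea of such decompositions is taken from \cite{BGM}, and our construction uses the multilevel nodal functions of \cite{BPX}.

\section{Preliminaries}

In this section we give the assumptions and collect two facts about matrices.

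Let $(\Omega,\mathcal F,(\mathcal F_t),P)$ carry a $d$-dimensional $(\mathcal F_t)$-Brownian motion $B$, an $\mathcal F_0$-measurable continuous initial path $\xi$, and a progressively measurable process $v$ with $\int_0^T|v_t|^2dt<\infty$ a.s. We call $v$ \emph{admissible} if it is progressively measurable for the completed filtration of $(\xi,B)$. The driftless process is
\[
\Xi_t=\xi_t\quad(t\le0),\qquad \Xi_t=\xi_0+\int_0^t\sigma(s)\,dB_s\quad(t\ge0).
\]

\begin{definition}
A continuous $(\mathcal F_t)$-adapted solution $X$ of \eqref{sde} has \emph{finite energy} if $\int_0^T|b(t,X_{\tau(t)})|^2dt<\infty$ a.s. It is \emph{strong} if it is adapted to the completed filtration of $(\xi,B)$.
\end{definition}

Fix $p,q\in[1,\infty]$.

\begin{hypothesis}\label{Ht}
The maps $\tau_i:[0,T]\to[-\delta,T]$ are Borel, $\tau_i(t)\le t$, and \eqref{occ} holds with some $\rho\in L^p(0,T)$.
\end{hypothesis}

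\begin{hypothesis}\label{Hb}
(1) The map $\sigma:[0,T]\to\R^{d\times d}$ is bounded and Borel, and $\sigma\sigma^*\ge c^2I$ for some $c>0$.

(2) The map $b:[0,T]\times\R^{dk}\to\R^d$ is Borel. Put $b_R(t,x)=b(t,x)\one_{\{|x|\le R\}}$. If $q=\infty$, each $b_R$ is bounded. If $q<\infty$, then for each $R$,
\[
\E\Big[\int_0^T|b_R(t,\Xi_{\tau(t)})|^q\,dt\,\Big|\,\xi\Big]<\infty\quad\text{a.s.}
\]
\end{hypothesis}

When $q=\infty$, every solution has finite energy. We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_{\HS}$ for its Hilbert--Schmidt norm.

\begin{lemma}\label{matrix}
Let $Z=(Z_\nu)$ be a centered Gaussian vector with covariance at most $s^2I$. Let $F$ be a smooth map into the $d_1\times d_2$ matrices such that $F(Z)$ and $A_\nu=\partial_\nu F(Z)$ are square integrable. Then, with an absolute constant $C$,
\[
\E\|F(Z)-\E F(Z)\|^2\le Cs^2\log(d_1+d_2)\,\E\max\Big\{\Big\|\sum_\nu A_\nu^*A_\nu\Big\|,\Big\|\sum_\nu A_\nu A_\nu^*\Big\|\Big\}.
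\]
\end{lemma}

\begin{proof}
The Maurey--Pisier inequality \cite[Theorem 2.2]{Pi} bounds the left side by $\frac{\pi^2}4\E\|\sum_\nu Z'_\nu A_\nu\|^2$, where $Z'$ is an independent copy of $Z$. By Jensen's inequality, this does not decrease if $Z'$ is replaced by $sg$, with $g$ an independent standard Gaussian vector. For fixed matrices $A_\nu$, Theorem 1.5 of \cite{Tr} states that
\[
P\Big(\Big\|\sum_\nu g_\nu A_\nu\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/(2V)},
\]
where $V$ is the maximum in the statement. It remains to integrate this bound.
\end{proof}

The next lemma is a perturbed form of Carleman's inequality. It does not involve the size of the matrices.

\begin{lemma}\label{carleman}
Let $K=K_1+K_2$ be a square matrix of spectral radius at most $1/2$, with $\|K_2\|\le1/4$. Then $\|(I-K)^{-1}\|\le3\exp(24\|K_1\|_{\HS}^2)$.
\end{lemma}

\begin{proof}
For a complex matrix $A$, put $D(A)=\det(I-A)e^{\operatorname{tr}A}$. The singular values $s_i$ of $I-A$ satisfy $\sum_i(s_i^2-1)=\|A\|_{\HS}^2-2\operatorname{Re}\operatorname{tr}A$. Apply $s\le e^{(s^2-1)/2}$ to all of them, and then to all but the smallest. For invertible $I-A$ this gives
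\begin{equation}\label{carl}
|D(A)|\le e^{\|A\|_{\HS}^2/2},\qquad |D(A)|\,\|(I-A)^{-1}\|\le e^{(1+\|A\|_{\HS}^2)/2}.
\end{equation}
Let $L=\|K_1\|_{\HS}$ and $A(z)=z(I-zK_2)^{-1}K_1$ for $|z|<2$. Then $\|A(z)\|_{\HS}\le4L$, and $I-zK=(I-zK_2)(I-A(z))$ is invertible. So $8L^2-\log|D(A(z))|$ is a nonnegative harmonic function on $|z|<2$, equal to $8L^2$ at the origin. By Harnack's inequality it is at most $24L^2$ at $z=1$, that is, $|D(A(1))|\ge e^{-16L^2}$. Now \eqref{carl} gives $\|(I-K)^{-1}\|\le\frac43e^{1/2+24L^2}$.
\end{proof}

\section{Basic estimates for delay functionals}\label{estimates}

In this section $T=1$ and Hypothesis \ref{Ht} holds with $p=2$. For $r\in[0,1]$ and $A\subset[0,1]$, put
\[
S_r=\{\tau_1(r),\dots,\tau_k(r)\}\cap(0,1],\qquad G(A)=\{r:S_r\cap A\neq\emptyset\},\qquad w(r)=1+\sum_{s\in S_r}\rho^*(s).
\]
Here $\rho^*$ is the uncentered Hardy--Littlewood maximal function of $\rho$, extended by zero. We denote Lebesgue measure by $|\cdot|$. Since $|G(A)|\le\int_A\rho$, every interval $A$ satisfies
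\begin{equation}\label{G}
|G(A)|\le\|\rho\|_{L^2}|A|^{1/2},\qquad\quad |G(A)|\le|A|\,w(r)\quad\text{for all }r\in G(A).
\end{equation}

A \emph{delay functional} is a Borel map $(r,x)\mapsto\varphi_r(x)$, defined for continuous paths $x$ starting at $0$, such that $\varphi_r(x)$ depends on $x$ only through $x|_{S_r}$. When its argument is omitted, it is evaluated at $B$. We write $D_g$ for the derivative in the direction of a path $g$, and $\|g\|_H^2=\int_0^1|\dot g|^2$.

We fix an $\R^d$-valued delay functional $\beta$ such that, for some $\kappa>1$,
\begin{equation}\label{Lambda}
\Lambda:=\int_0^1\E|\beta_r|^{2\kappa}\,w(r)^\kappa\,dr<\infty .
\end{equation}
After changing $\beta$ on a null set of times, $\E|\beta_r|^{2\kappa}<\infty$ for every $r$. Constants implied by $\lesssim$ depend only on $d,k,\kappa,\Lambda$ and $\|\rho\|_{L^2}$.

\subsection{A decomposition of Brownian motion}

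The \emph{cells} of level $j\ge0$ are the intervals $((l-1)2^{-j},l2^{-j}]$, and the \emph{nodes} are the points $l2^{-j}$, for $1\le l\le2^j$. Let $V_j$ be the space of continuous paths starting at $0$ that are affine on these cells. Let $\psi_{j,l}$ be the scalar function of this kind which equals $1$ at $l2^{-j}$ and $0$ at the other nodes.

\begin{lemma}\label{dec}
A Brownian motion can be realized as a uniformly convergent series $B=\sum_{j\ge0}Z_j$ of independent centered Gaussian elements $Z_j\in V_j$ with the following properties. The covariance matrix $R_j$ of the nodal values of $Z_j$ satisfies $\frac1{36}2^{-j}I\le R_j\le2^{-j}I$. Values at nodes more than two steps apart are uncorrelated.
\end{lemma}

\begin{proof}
The coordinates can be treated independently, so let $d=1$. Define the kernels
\[
N_j=2^{-j}\sum_l\psi_{j,l}\otimes\psi_{j,l},\qquad L_j=2^{-j-1}\sum_{l\text{ odd}}\psi_{j,l}\otimes\psi_{j,l}.
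\]
By L\'evy's construction, the Brownian covariance is $N_0+\sum_{j\ge1}L_j$. Since $N_j\to0$, it is also $\sum_{j\ge0}C_j$, where
\[
C_0=\tfrac{11}{12}N_0,\qquad C_j=L_j+\tfrac1{12}(N_{j-1}-N_j)\quad(j\ge1).
\]
Let $R_j$ be the matrix of values of $C_j$ at the nodes of level $j$. Its entries vanish for nodes more than two steps apart. The bounds are clear for $j=0$. For $j\ge1$ and $x\in\R^{2^j}$, put $y_m=x_{2m}+\frac12(x_{2m-1}+x_{2m+1})$, with $x_{2^j+1}=0$. Then
\[
2^j\langle R_jx,x\rangle=\tfrac12|x_{\rm odd}|^2+\tfrac16|y|^2-\tfrac1{12}|x|^2 .
\]
From $|y-x_{\rm even}|\le|x_{\rm odd}|$ we get $|y|^2\le2|x|^2$ and $|x|^2\le\frac32|y|^2+4|x_{\rm odd}|^2$. Hence the right side lies between $(\frac19-\frac1{12})|x|^2$ and $|x|^2$. Take independent $Z_j$ with covariances $C_j$. The series converges uniformly a.s., because $\E\|Z_j\|_\infty\lesssim(j+1)^{1/2}2^{-j/2}$.
\end{proof}

Write $\E_j=\E[\,\cdot\mid Z_0,\dots,Z_j]$ and $\Delta_j=\E_j-\E_{j-1}$.

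\begin{lemma}\label{decor}
Let $\varphi$ be a delay functional with $\int_0^1\E|\varphi_r|^2w(r)dr<\infty$. Then for $j\ge1$,
\begin{align}
\E\Big|\int_0^1\Delta_j\varphi_r\,dr\Big|^2&\lesssim2^{-j}\int_0^1\E|\Delta_j\varphi_r|^2\,w(r)\,dr,\label{d1}\\
\E\Big|(1-\E_j)\int_0^1\varphi_r\,dr\Big|^2&\lesssim2^{-j}\int_0^1\E|\varphi_r|^2\,w(r)\,dr.\label{d2}
\end{align}
\end{lemma}

\begin{proof}
Given $Z_0,\dots,Z_{j-1}$, the variable $\Delta_j\varphi_r$ is a centered function of $Z_j|_{S_r}$. By Lemma \ref{dec}, it is orthogonal to $\Delta_j\varphi_{r'}$ unless $\operatorname{dist}(S_r,S_{r'})\le4\cdot2^{-j}$. For fixed $r$, the set of such $r'$ has measure at most $8\cdot2^{-j}w(r)$. Expanding the square and using $2|\E\langle U,V\rangle|\le\E|U|^2+\E|V|^2$, we get \eqref{d1}. Summing over the levels above $j$ gives \eqref{d2}, since martingale differences are orthogonal.
\end{proof}

\begin{lemma}\label{ibp}
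Let $\varphi$ be a smooth function of $x|_{S_r}$ which, together with its first two derivatives, is square integrable at $B$. If $g,g'\in V_{j+1}$ are bounded by $1$, then
\begin{align}
|\E_jD_g\varphi|^2&\lesssim2^j\,\E_j|\Delta_{j+1}\varphi|^2\le2^j\,\E_j|\varphi|^2,\label{i1}\\
|\E_jD_gD_{g'}\varphi|^2&\lesssim4^j\,\E_j|\varphi|^2.\label{i2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the set of nonzero endpoints of the cells of level $j+1$ that meet $S_r$. It has at most $2k$ elements, and the values on $S_r$ of an element of $V_{j+1}$ are determined by its values on $\mathcal N$. The covariance $R$ of $Z_{j+1}|_{\mathcal N}$ is at least $2^{-j}I/72$. So the centered Gaussian variable $\zeta=\langle R^{-1}g|_{\mathcal N},Z_{j+1}|_{\mathcal N}\rangle$ has variance $\lesssim2^j$. Define $\zeta'$ from $g'$ in the same way. Integration by parts in $Z_{j+1}|_{\mathcal N}$ gives
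\[
\E_jD_g\varphi=\E_j[\varphi\zeta]=\E_j[(\Delta_{j+1}\varphi)\zeta],\qquad \E_jD_gD_{g'}\varphi=\E_j[\varphi(\zeta\zeta'-\E\zeta\zeta')].
\]
Both bounds follow from the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
The factor $2^j$ lost by differentiating in \eqref{i1} is regained by integrating over time in \eqref{d1}. No distance between points of $S_r$ enters either bound, which is why the delays may cross and coalesce.
\end{remark}

For an integer $N\ge2$, let $\varepsilon=2^{-N}$ and define
\[
\beta^N_r(x)=\E\,\beta_r\big(\sqrt{1-\varepsilon^2}\,x+\varepsilon B\big),\qquad
\Gamma_r(x)=\Big(\E\big|\beta_r\big(\sqrt{1-\varepsilon^2}\,x+\varepsilon B\big)\big|^2\Big)^{1/2}.
\]
These are delay functionals. By Jensen's inequality, the integral in \eqref{Lambda} is at most $\Lambda$ for each of them. The function $\beta_r^N$ is smooth, and the Cameron--Martin formula gives
\begin{equation}\label{CM}
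|D_g\beta^N_r(x)|\le2^N\|g\|_H\,\Gamma_r(x).
\end{equation}
In the same way, each higher derivative is bounded by a multiple of $\Gamma_r$. Moreover $\beta^N_r(B)=\mathcal P(\beta_r(B))$, where $\mathcal P$ is the Ornstein--Uhlenbeck operator with correlation $\sqrt{1-\varepsilon^2}$, acting on functions of $(Z_j)_{j\ge0}$. This operator is a contraction and commutes with every $\E_j$, so
\begin{equation}\label{contr}
\E|\Delta_j\beta^N_r|^2\le\E|\Delta_j\beta_r|^2 .
\end{equation}

\begin{lemma}\label{moll}
For every Borel set $A\subset[0,1]$ and every deterministic Borel function $\chi$ with $|\chi|\le\one_A$,
\[
\E\Big|\int_0^1\chi(r)(\beta_r-\beta_r^N)\,dr\Big|^2\lesssim2^{-N}\int_A\E|\beta_r|^2\,w(r)\,dr .
\]
\end{lemma}

\begin{proof}
By \eqref{d2} with $j=N$, it suffices to prove
\[
\E|(1-\mathcal P)\E_N\beta_r|^2\lesssim2^{-N}\E|\beta_r|^2 .
\]
By density, we may assume that $\beta_r$ is a smooth compactly supported function of $x|_{S_r}$. Take $\mathcal N$ as in the proof of Lemma \ref{ibp}, with $j=N$. Then $\E_N\beta_r=f(Y)$, where $Y=(Z_0+\dots+Z_N)|_{\mathcal N}$ has covariance at most $2kI$. The partial derivatives of $f$ at $Y$ are of the form $\E_ND_g\beta_r$, with $g$ a nodal function of level $N+1$. So $\E|\nabla f(Y)|^2\lesssim2^N\E|\beta_r|^2$ by \eqref{i1}.

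On the $m$-th Wiener chaos, $(1-\mathcal P)^2$ is multiplication by $(1-(1-\varepsilon^2)^{m/2})^2\le m\varepsilon^2$. Therefore $\E|(1-\mathcal P)f(Y)|^2\le2k\varepsilon^2\,\E|\nabla f(Y)|^2$, which proves the claim.
\end{proof}

\subsection{Estimates for the linearized equation}

We use the Faber--Schauder basis, normalized in the supremum norm. The index set $\mathcal I_0$ consists of $I=(0,1]$, with $e_I(t)=t$ and $\chi_I=1$. For $a\ge1$, the index set $\mathcal I_a$ consists of the cells of level $a-1$. For such a cell $I$, the function $e_I$ is the tent of height $1$ over $I$. The function $\chi_I$ equals $\frac12$ on the left half of $I$, $-\frac12$ on the right half, and $0$ elsewhere. The sets $\mathcal I_0$ and $\mathcal I_1$ are regarded as disjoint.

Let $\Pi_J$ be linear interpolation at level $J$. For an absolutely continuous path $g$ starting at $0$,
\[
\Pi_Jg=\sum_{a\le J}\sum_{I\in\mathcal I_a}c_I(g)\,e_I,\qquad c_I(g)=\int_0^1\chi_I(r)\dot g_r\,dr .
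\]
We give $V_J$ the Euclidean norm $|g|_*^2=\sum_I|c_I(g)|^2$. The intervals in each $\mathcal I_a$ are disjoint, so
\begin{equation}\label{norms}
\|\Pi_Jg\|_\infty\le\sqrt{J+1}\,|\Pi_Jg|_*,\qquad |\Pi_Jg|_*\le\sqrt{J+1}\int_0^1|\dot g_r|\,dr .
\end{equation}

From now on,
\[
\theta=\frac12\Big(1-\frac1\kappa\Big),\qquad J=\Big\lceil\frac4\theta\Big\rceil N\ge8N,\qquad n=\Big\lceil\frac{10}\theta\log_2N\Big\rceil .
\]
For a path $x$ with $\int_0^1\Gamma_r(x)dr<\infty$, define an operator on $(V_J,|\cdot|_*)$ by
\[
K(x)g=\Pi_J\int_0^\cdot D_g\beta^N_r(x)\,dr .
\]
Its entries are the $d\times d$ matrices
\[
K_{II'}(x)=\int_{I\cap G(I')}\chi_I(r)\,D_{e_{I'}}\beta^N_r(x)\,dr ,
\]
where $D_{e_{I'}}$ collects the derivatives along $e_{I'}$ times the coordinate vectors. Let $K^{aa'}$ be the block with $I\in\mathcal I_a$ and $I'\in\mathcal I_{a'}$. Within a block, each $r$ belongs to at most one $I$ and at most $k$ of the sets $G(I')$. We split
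\[
K=K_1+K_2,\qquad K_1=\sum_{a\wedge a'\le n}K^{aa'},\qquad K_2=\sum_{a\wedge a'>n}K^{aa'} .
\]
The levels of the noise above $2J$ are negligible. Indeed, $\|e_{I'}\|_H^2\le2^{J+1}$, so \eqref{d2} and \eqref{CM} give
\begin{equation}\label{tail}
\E\|(1-\E_{2J})K(B)\|_{\HS}^2\lesssim J^2\,2^{-2J}\,4^N2^J\lesssim2^{-N}.
\end{equation}

\begin{lemma}\label{low}
We have $\displaystyle\liminf_{N\to\infty}N^{-1}\,\E\|K_1(B)\|_{\HS}^2=0$.
\end{lemma}

\begin{proof}
Put $\gamma_j=\int_0^1\E|\Delta_j\beta_r|^2w(r)dr$. These numbers do not depend on $N$, and $\sum_j\gamma_j<\infty$ by \eqref{Lambda}.

Let $I\in\mathcal I_a$, $I'\in\mathcal I_{a'}$, $j_0=a\vee a'$ and $A=I\cap G(I')$. For $j\ge j_0$, \eqref{i1} and \eqref{contr} give
\begin{equation}\label{one}
\E|\E_jD_{e_{I'}}\beta_r^N|^2\lesssim2^j\,\E|\Delta_{j+1}\beta_r|^2 .
\end{equation}
Consider the orthogonal decomposition
\[
\E_{2J}K_{II'}=\E_{j_0}K_{II'}+\sum_{j_0<j\le2J}\Delta_jK_{II'}.
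\]
By \eqref{G}, $|A|\lesssim2^{-j_0}w(r)$ for all $r\in A$. We use this and the Cauchy--Schwarz inequality for the first term, and \eqref{d1} for the others. Together with \eqref{one}, this gives
\[
\E|\E_{2J}K_{II'}|^2\lesssim\sum_{j=j_0+1}^{2J+1}\int_A\E|\Delta_j\beta_r|^2\,w(r)\,dr .
\]
The sum over the block $K^{aa'}$ is therefore $\lesssim\sum_{j_0<j\le2J+1}\gamma_j$. There are at most $2(n+1)j$ pairs with $a\wedge a'\le n$ and $a\vee a'<j$. With \eqref{tail}, we obtain
\[
\E\|K_1(B)\|_{\HS}^2\lesssim1+\Sigma_N\log N,\qquad \Sigma_N=\sum_{j\le2J+1}j\gamma_j .
\]
Since $J$ is a fixed multiple of $N$, exchanging the sums gives $\sum_N\Sigma_N/N^2\lesssim\sum_j\gamma_j<\infty$. But $\sum_N1/(N\log N)=\infty$. Hence $\liminf_N(\Sigma_N\log N)/N=0$.
\end{proof}

\begin{lemma}\label{high}
We have $\E\|K_2(B)\|^2\lesssim N^{-3}$.
\end{lemma}

\begin{proof}
Fix $a,a'\in(n,J]$ and put $j_0=a\vee a'$. For $j\ge j_0$, set
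\[
M_j(r)=(\E_j|\beta_r^N|^2)^{1/2},\qquad m_j(dr)=M_j(r)^2w(r)\,dr,\qquad U_j=\Big(\int_0^1M_j^{2\kappa}w^\kappa\,dr\Big)^{1/\kappa}.
\]
Then $\E U_j\le\Lambda^{1/\kappa}$, and $m_j(A)\le|A|^{2\theta}U_j$ by H\"older's inequality. For unit vectors $y=(y_I)_{I\in\mathcal I_a}$ and $z=(z_{I'})_{I'\in\mathcal I_{a'}}$, define
\[
\bar y=\sum_I|y_I|\one_I,\qquad \bar z=\sum_{I'}|z_{I'}|\one_{G(I')} .
\]
We have $|I|\le2^{-n}$. By \eqref{G}, we also have $|G(I')|\lesssim2^{-n/2}$ and $\int_{G(I')}w^{-1}dr\le|I'|$. So, uniformly in $y$ and $z$,
\begin{equation}\label{yz}
\int(\bar y^2+\bar z^2)\,dm_j\lesssim2^{-\theta n}U_j,\qquad\int\bar y^2\,dr\lesssim2^{-a},\qquad\int\frac{\bar z^2}{w}\,dr\lesssim2^{-a'} .
\end{equation}

First let $j=j_0$. By \eqref{i1},
\[
|\langle y,(\E_jK^{aa'})z\rangle|^2\lesssim2^j\Big(\int\bar y\,\bar z\,M_j\,dr\Big)^2 .
\]
If $j=a$, the right side is at most $2^a\int\bar y^2dr\int\bar z^2dm_j$. If $j=a'$, it is at most $2^{a'}\int\bar y^2dm_j\int\bar z^2w^{-1}dr$. In both cases \eqref{yz} gives
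\begin{equation}\label{h1}
\E\|\E_{j_0}K^{aa'}\|^2\lesssim2^{-\theta n}.
\end{equation}

Now let $j>j_0$. Freeze $Z_0,\dots,Z_{j-1}$, and regard $F=\E_jK^{aa'}$ as a function of the nodal values of $Z_j$. Let $\nu$ index a node $l2^{-j}$ and a coordinate of $\R^d$. Put $A_\nu=\partial_\nu F$ and $G_\nu=G(\{\psi_{j,l}>0\})$. Each $r$ lies in at most $2kd$ of the sets $G_\nu$, and $|G_\nu|\lesssim2^{-j}w(r)$ for $r\in G_\nu$. The derivative $\partial_\nu$ acts under $\E_j$ as a derivative along $\psi_{j,l}$, so \eqref{i2} gives
\[
|(A_\nu)_{II'}|\lesssim2^j\int_{I\cap G(I')\cap G_\nu}M_j\,dr .
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
2^{-j}\sum_\nu|A_\nu z|^2&\lesssim2^j\sum_{\nu,I}\Big(\int_{I\cap G_\nu}\bar zM_j\,dr\Big)^2\lesssim2^j\sum_\nu|G_\nu|\int_{G_\nu}\bar z^2M_j^2\,dr\lesssim\int\bar z^2\,dm_j,\\
2^{-j}\sum_\nu|A_\nu^*y|^2&\lesssim2^j\sum_{\nu,I'}\Big(\int_{G(I')\cap G_\nu}\bar yM_j\,dr\Big)^2\lesssim2^j\sum_\nu|G_\nu|\int_{G_\nu}\bar y^2M_j^2\,dr\lesssim\int\bar y^2\,dm_j .
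\end{align*}
The block has at most $d2^J$ rows and columns. Lemma \ref{matrix} with $s^2=2^{-j}$, together with \eqref{yz}, yields
\begin{equation}\label{h2}
\E\|\Delta_jK^{aa'}\|^2\lesssim N2^{-\theta n}.
\end{equation}

The operator $\E_{2J}K_2$ is a sum of $\lesssim N^3$ terms of the types \eqref{h1} and \eqref{h2}. Hence $\E\|\E_{2J}K_2\|^2\lesssim N^72^{-\theta n}\le N^{-3}$. The remainder is covered by \eqref{tail}.
\end{proof}

\section{Existence and uniqueness of strong solutions}

\subsection{The uniqueness theorem}

We first prove uniqueness in the setting of Section \ref{estimates}.

\begin{proposition}\label{core}
Let $T=1$, let Hypothesis \ref{Ht} hold with $p=2$, and let $\beta$ satisfy \eqref{Lambda}. On any filtered space with a Brownian motion $B$, let $X=B+\int_0^\cdot u_r\,dr$ and $X'=B+\int_0^\cdot u'_r\,dr$, where $u,u'$ are progressively measurable and a.s.\ square integrable in time. Then $X=X'$ a.s.\ on the event
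\[
\mathcal E=\{u'_r-u_r=\beta_r(X')-\beta_r(X)\text{ for a.e. }r\}.
\]
\end{proposition}

\begin{proof}
Set both drifts to zero once $\int_0^t(|u|^2+|u'|^2)dr$ reaches $R$. This changes nothing on an event whose probability tends to $1$ as $R\to\infty$. So we may assume that $\int_0^1(|u|^2+|u'|^2)dr\le R$, and we let constants depend on $R$.

Put $h=X'-X$ and $X^\lambda=X+\lambda h$ for $\lambda\in[0,1]$. The drift of $X^\lambda$ has energy at most $R$. By Girsanov's theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{girs}
\E F(X^\lambda)\le e^{R/2}\big(\E F(B)^2\big)^{1/2}\qquad\text{for all Borel }F\ge0 .
\end{equation}
Define $\bar K=\int_0^1K(X^\lambda)d\lambda$, and define $\bar K_1,\bar K_2$ in the same way. Let $g=\Pi_Jh$ and $\varphi=\beta-\beta^N$. On $\mathcal E$ we have
\[
\dot h_r=\int_0^1D_h\beta_r^N(X^\lambda)\,d\lambda+\varphi_r(X')-\varphi_r(X)\quad\text{for a.e. }r,
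\]
and therefore
\begin{equation}\label{lin}
(I-\bar K)g=f_1+f_2,
\end{equation}
where
\[
f_1=\Pi_J\int_0^\cdot\big(\varphi_r(X')-\varphi_r(X)\big)dr,\qquad f_2=\Pi_J\int_0^\cdot\!\int_0^1D_{h-g}\beta_r^N(X^\lambda)\,d\lambda\,dr .
\]

\emph{Step 1: the forcing terms.} Apply Lemma \ref{moll} with $\chi=\chi_I$, sum over $I$, and use \eqref{girs}. This gives $\E|f_1|_*\lesssim\sqrt J\,2^{-N/2}$.

The path $h-g$ vanishes at the nodes of level $J$. Let $h^{[r]}$ be equal to $h-g$ on the cells of level $J$ that meet $S_r$, and to $0$ elsewhere. Then $D_{h-g}\beta_r^N=D_{h^{[r]}}\beta_r^N$. Summing over the cells $A$ of level $J$ and using \eqref{G}, we get
\[
\int_0^1\|h^{[r]}\|_H^2\,dr=\sum_A|G(A)|\int_A|\dot h-\dot g|^2\,ds\lesssim2^{-J/2}\|h\|_H^2\lesssim2^{-J/2}.
\]
Now \eqref{norms}, \eqref{CM} and \eqref{girs} give $\E|f_2|_*\lesssim\sqrt J\,2^{N-J/4}\le\sqrt J\,2^{-N}$.

\emph{Step 2: the spectral radius.} For this step only, take as coordinates on $V_J$ the increments over the cells of level $J$. Since $S_r\subset(0,r]$, the matrix of $\bar K$ in these coordinates is block lower triangular, with $d\times d$ blocks. A path with a unit increment over one cell $A$, and constant elsewhere, has $H$-norm $2^{J/2}$. By \eqref{CM} and H\"older's inequality, the diagonal block belonging to $A$ has norm at most
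\[
2^{N+J/2}\int_0^1\!\int_A\Gamma_r(X^\lambda)\,dr\,d\lambda\le2^{N-\theta J}\int_0^1\Big(\int_0^1\Gamma_r(X^\lambda)^{2\kappa}dr\Big)^{1/(2\kappa)}d\lambda .
\]
The right side does not depend on $A$. By \eqref{girs}, its expectation is $\lesssim2^{-3N}$. So the spectral radius of $\bar K$ tends to $0$ in probability.

\emph{Step 3: conclusion.} By \eqref{girs} and Lemma \ref{high}, $\E\|\bar K_2\|\to0$. By \eqref{girs} and Lemma \ref{low}, $\E\|\bar K_1\|_{\HS}=o(\sqrt N)$ along a subsequence. Along this subsequence, Lemma \ref{carleman} and Steps 1 and 2 show that, with probability tending to $1$,
\[
\|(I-\bar K)^{-1}\|\le2^{N/8}\qquad\text{and}\qquad|f_1+f_2|_*\le2^{-N/4}.
\]
On the intersection of this event with $\mathcal E$, \eqref{lin} and \eqref{norms} give $\|\Pi_Jh\|_\infty\le\sqrt{J+1}\,2^{-N/8}$. Since $\Pi_Jh\to h$ uniformly, $h=0$ a.s.\ on $\mathcal E$.
\end{proof}

We can now prove the main result.

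\begin{theorem}\label{main}
Let Hypotheses \ref{Ht} and \ref{Hb} hold with $(1-1/p)(1-1/q)>1/2$.
\begin{enumerate}
\item[(i)] Two finite energy solutions of \eqref{sde} on the same filtered space, with the same $\xi$, $B$ and $v$, are indistinguishable.
\item[(ii)] If $v$ is admissible, every finite energy solution is strong.
\item[(iii)] Let $v=0$, and suppose that $\E\exp\big(\frac12\int_0^T|\sigma(t)^{-1}b(t,\Xi_{\tau(t)})|^2dt\big)<\infty$. Then \eqref{sde} has a strong solution of finite energy.
\end{enumerate}
In particular, if $\rho\in L^p$ with $p>2$ and $v=0$, then \eqref{sde} has a unique solution for every bounded Borel $b$, and this solution is strong.
\end{theorem}

\begin{proof}
(i) By rescaling time, we may take $T=1$. The inequality \eqref{pq} is strict, so we may take $p$ and $q$ finite. It then implies $p>2$ and reads
\[
\frac2q+\frac1{p-1}<1 .
\]
Choose $\kappa>1$ with $2\kappa/q+\kappa/(p-1)\le1$. By \eqref{occ} and the maximal theorem,
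\[
\int_0^1w^{p-1}dr\le C\Big(1+\int_0^1(\rho^*)^{p-1}\rho\,ds\Big)<\infty .
\]
By H\"older's inequality, every delay functional with $\int_0^1\E|\beta_r|^qdr<\infty$ therefore satisfies \eqref{Lambda}.

It remains to remove $\sigma$ and $\xi$. Adjoin an independent Brownian motion $\hat B$, and put
\[
A=c(\sigma^{-1})^*,\qquad W=\int_0^\cdot A\,dB+\int_0^\cdot(I-AA^*)^{1/2}d\hat B,\qquad\Theta=\int_0^\cdot\sigma\,dB-cW .
\]
Note that $AA^*=c^2(\sigma\sigma^*)^{-1}\le I$. The process $W$ is a Brownian motion. It is independent of $\Theta$, because the two are jointly Gaussian and $\sigma A^*=cI$. Their increments after $t$ are independent of $\mathcal F_t$ and of the past of $\hat B$. Hence $W$ remains a Brownian motion when the whole path $\Theta$ is added to the initial $\sigma$-field.

Let $z$ be the path equal to $\xi$ on $[-\delta,0]$ and to $\xi_0+\Theta$ on $[0,1]$. Extend paths starting at $0$ by zero to negative times, so that $\Xi=z+cW$. We condition on $z$, and define
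\[
\beta_r(x)=c^{-1}b_R\big(r,(z+cx)_{\tau(r)}\big).
\]
By Hypothesis \ref{Hb}, for almost every $z$ this delay functional satisfies $\int_0^1\E|\beta_r(W)|^qdr<\infty$.

Let $X,X'$ be two finite energy solutions. Each of $c^{-1}(X-z)$ and $c^{-1}(X'-z)$ is the sum of $W$ and the integral of a square integrable drift. The control $v$ cancels in the difference of these drifts. So the event $\mathcal E$ of Proposition \ref{core} contains the event that $|X_{\tau(t)}|\vee|X'_{\tau(t)}|\le R$ for all $t$. Thus $X=X'$ a.s.\ on the latter event, and we let $R\to\infty$.

(ii) We use the argument of Yamada and Watanabe \cite[Section 5.3.D]{KS}. Take two copies of $X$ that are conditionally independent given $(\xi,B)$. They solve \eqref{sde} in a common filtration for which $B$ is a Brownian motion, and both have finite energy. By (i) they coincide. Hence $X$ is an adapted function of $(\xi,B)$.

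(iii) Novikov's condition and Girsanov's theorem give a finite energy solution on some filtered space, with the prescribed law of $\xi$. By (ii) it is an adapted function of its initial path and its noise. The same function defines a solution on the given space.
\end{proof}

\begin{remark}
Hypothesis \ref{Ht} holds with $p=\infty$ for proportional delays $\tau_i(t)=\lambda_it$, $0<\lambda_i\le1$. It also holds with $p=\infty$ for $\tau_i(t)=t-\delta_i(t)$, where $0\le\delta_i\le\delta$ is absolutely continuous and $\operatorname{ess\,sup}\delta_i'<1$. In these cases every $q>2$ is allowed.
\end{remark}

\subsection{Sharpness of the condition}

The following construction adapts Tsirelson's example \cite{Ts}. His delays stand still. Ours moves, and slows down just enough for his mechanism to survive.

\begin{theorem}\label{sharp}
Let $p\in[1,\infty]$ and $q\in[2,\infty]$ satisfy $(1-1/p)(1-1/q)<1/2$. There exist a continuous strictly increasing $\tau$, with $t/2\le\tau(t)<t$ on $(0,1]$ and occupation density in $L^p$, and a Borel function $b$ with $|b(t,x)|\le f(t)$ for some $f\in L^q(0,1)$, such that the scalar equation
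\begin{equation}\label{cex}
dX_t=b(t,X_{\tau(t)})\,dt+dB_t,\qquad X_0=0,
\end{equation}
has a weak solution but no strong solution. All its solutions have finite energy, and pathwise uniqueness fails.
\end{theorem}

\begin{proof}
The assumptions force $p<\infty$. If $q=\infty$, then $p<2$, and we take $\eta=1$. Otherwise we choose $\eta$ with
\[
\max\{1,\,2(1-1/p)\}<\eta<(1-1/q)^{-1}.
\]
Put $s_n=2^{-n}$ and $y_n=s_n/4$ for $n\ge0$. For $n\ge1$, put
\[
a_n=\frac{s_n^\eta}2,\qquad \ell_n=\frac{s_n^2}{4n^4},\qquad D_n=(s_{n-1}-a_n,\,s_{n-1}] .
\]
Define $\tau(0)=0$, $\tau(s_{n-1}-a_n)=s_n$ and $\tau(s_{n-1})=s_n+\ell_n$, and interpolate linearly. The inequalities $t/2\le\tau(t)<t$ hold at the break points, hence on $(0,1]$. The slope of $\tau$ is $\ell_n/a_n$ on $D_n$, and at least $1/4$ outside these intervals. So
\[
\int_0^1\rho^p\,ds\le4^p+\sum_na_n^p\ell_n^{1-p}\le4^p+C\sum_nn^{4(p-1)}s_n^{\eta p-2(p-1)}<\infty .
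\]
Let $\{\cdot\}$ denote the fractional part, and define
\[
b(t,x)=\frac{y_{n-1}}{a_n}\Big\{\frac x{y_{n-1}}\Big\}\quad\text{for }t\in D_n,\qquad b(t,x)=0\quad\text{otherwise.}
\]
Then $|b|\le f:=\sum_ns_n^{1-\eta}\one_{D_n}$, and $f\in L^q$ by the choice of $\eta$. As $q\ge2$, Girsanov's theorem shows that \eqref{cex} has a weak solution, and that the law of every solution is equivalent to Wiener measure.

Let $X$ be a solution and $\vartheta_n=X_{s_n}/y_n$. Integrate \eqref{cex} over $[s_n,s_{n-1}]$ and divide by $y_{n-1}=2y_n$. Since $\vartheta_n/2+\{\vartheta_n/2\}\equiv\vartheta_n$ modulo $1$, we get
\begin{equation}\label{mod}
\vartheta_{n-1}\equiv\vartheta_n+\frac{B_{s_{n-1}}-B_{s_n}}{y_{n-1}}+\varepsilon_n\pmod1,
\end{equation}
where $\varepsilon_n$ is the average over $t\in D_n$ of $\{X_{\tau(t)}/y_{n-1}\}-\{X_{s_n}/y_{n-1}\}$. With $O_n=\sup_{0\le s\le\ell_n}|X_{s_n+s}-X_{s_n}|/y_{n-1}$, we have
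\[
|\varepsilon_n|\le O_n+\one_{\{\operatorname{dist}(X_{s_n}/y_{n-1},\,\mathbb Z)\le O_n\}} .
\]
Under Wiener measure, $O_n$ has mean at most $Cn^{-2}$ and is independent of $X_{s_n}/y_{n-1}$. The latter variable is Gaussian with variance at least $1$, so its fractional part has a uniformly bounded density. Thus $|\varepsilon_n|$ has mean at most $Cn^{-2}$ under Wiener measure. By equivalence of the laws, $\sum_n|\varepsilon_n|<\infty$ a.s. Fix $m$ such that
\[
\E\Big[2\wedge2\pi\sum_{n>m}|\varepsilon_n|\Big]\le\frac12 .
\]

Let $\mathcal H_n$ be generated by $B_t-B_{s_n}$, $t\ge s_n$. This $\sigma$-field is independent of $\vartheta_n$. Iterating \eqref{mod}, we find for $n>m$ that
\[
\E\big|\E[e^{2\pi i\vartheta_m}\mid\mathcal H_n]\big|\le|\E e^{2\pi i\vartheta_n}|+\tfrac12 .
\]
The relative entropy of the law of $X_{s_n}$ with respect to $N(0,s_n)$ is at most $\frac12\int_0^{s_n}f^2dt$, which tends to $0$. Since also $s_n/y_n^2\to\infty$, we have $\E e^{2\pi i\vartheta_n}\to0$. The $\sigma$-fields $\mathcal H_n$ increase to the one generated by $B$. If $X$ were strong, the left side would tend to $1$, a contradiction. Pathwise uniqueness fails by the Yamada--Watanabe theorem.
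\end{proof}

\begin{remark}
The threshold concerns the classes $L^p$ and $L^q$. An individual delay outside these classes can be harmless. For example, sampling with a fixed period has no occupation density, but the equation can then be solved step by step.
\end{remark}

\section{The generalized mean-field delay control problem}

We return to the control problem. The controller sees only the delayed measurement $Y_t=g(t,X_{\tau(t)})$, where $g$ is a Borel map into $\R^m$. A \emph{feedback} is a Borel map $\alpha:[0,T]\times\R^m\to U$, where $U\subset\R^d$. The state equation is
\begin{equation}\label{state}
\begin{cases}
dX_t=\big[b(t,X_{\tau(t)},P_{X_{\tau(t)}})+\alpha(t,Y_t)\big]dt+dB_t, & t\in[0,T],\\
X_t=\xi_t, & t\in[-\delta,0],
\end{cases}
\end{equation}
where $P_{X_{\tau(t)}}$ is the joint law of the delayed states. The cost functional is
\[
\mathcal J(\alpha)=\E\Big[\int_0^Th\big(t,X_{\tau(t)},P_{X_{\tau(t)}},\alpha(t,Y_t)\big)dt+\Phi(X_T,P_{X_T})\Big].
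\]
Without delay and mean-field terms, feedbacks of this kind were studied by Fleming \cite{Fl} using parabolic equations.

\begin{hypothesis}\label{Hc}
(1) Hypothesis \ref{Ht} holds with $p>2$, and $\xi$ is deterministic.

(2) The functions $b,h,\Phi$ are bounded and Borel. They are Lipschitz in the law for the bounded Lipschitz distance, uniformly in the other variables.

(3) The set $U$ is nonempty, compact and convex, and $h$ is continuous and convex in its last variable.
\end{hypothesis}

\begin{theorem}\label{adm}
Under Hypothesis \ref{Hc}, equation \eqref{state} has a unique solution for every feedback $\alpha$, and this solution is strong. In particular, $\alpha(t,Y_t)$ is an admissible control.
\end{theorem}

\begin{proof}
For a law $Q$ on path space, freeze the law in \eqref{state} at the corresponding marginals of $Q$. By Girsanov's theorem, the resulting equation has a unique solution in law, which we call $\Psi(Q)$. Let $\|\cdot\|_t$ be the total variation norm for paths up to time $t$. Since $\tau_i(s)\le s$, Pinsker's inequality gives
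\[
\|\Psi(Q)-\Psi(Q')\|_t^2\le C\int_0^t\|Q-Q'\|_s^2\,ds .
\]
So a power of $\Psi$ is a contraction, and $\Psi$ has a unique fixed point. With the laws frozen at this fixed point, the drift is a bounded Borel function of $(t,X_{\tau(t)})$, and Theorem \ref{main} applies.
\end{proof}

The existence of an optimal feedback rests on the following compactness property. We take $T=1$ and denote Wiener measure by $\mathbb W$.

\begin{lemma}\label{compact}
Let Hypothesis \ref{Ht} hold with $p=2$. Let $\varphi^n$ be uniformly bounded delay functionals that tend to $0$ in the weak$^*$ topology of $L^\infty(dr\otimes\mathbb W)$. Then $\int_0^t\varphi_r^n\,dr\to0$ in $L^2(\mathbb W)$ for every $t$.
\end{lemma}

\begin{proof}
We have $\int_0^1w\,dr\le1+\int_0^1\rho^*\rho\,ds<\infty$. By \eqref{d2}, it suffices to treat $\E_j\int_0^t\varphi_r^n\,dr$ for a fixed $j$.

For each $r$, the Gaussian vector $\sum_{l>j}Z_l|_{S_r}$ is nondegenerate. Indeed, for large $l$ the points of $S_r$ lie in cells of level $l$ with disjoint closures, and $R_l>0$. So the law of $B|_{S_r}$ given $Z_0,\dots,Z_j$ has a density with respect to its unconditional law. For each value of $Z_0,\dots,Z_j$, the quantity $\E_j\int_0^t\varphi_r^n\,dr$ is thus the integral of $\varphi^n$ against a fixed element of $L^1(dr\otimes\mathbb W)$, and it tends to $0$. Bounded convergence completes the proof.
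\end{proof}

\begin{theorem}
Under Hypothesis \ref{Hc}, there is a feedback that minimizes $\mathcal J$ over all feedbacks. The corresponding state and control are adapted to the Brownian filtration.
\end{theorem}

\begin{proof}
After rescaling, let $T=1$. Let $X$ be the canonical process on the paths that equal $\xi$ on $[-\delta,0]$, and identify $\mathbb W$ with the law of $\Xi$. Take a minimizing sequence $\alpha^n$, and let $L_n\mathbb W$ be the laws of the states. The drifts are uniformly bounded, so the Girsanov densities $L_n$ are bounded in $L^2(\mathbb W)$. Along a subsequence they converge weakly to a probability density $L$. Let $\mu^n_t$ and $\mu_t$ be the laws of $X_{\tau(t)}$ under $L_n\mathbb W$ and $L\mathbb W$. Then $\mu^n_t\to\mu_t$ in the bounded Lipschitz distance for every $t$, and the same holds for the laws of $X_T$.

Along a further subsequence, $\alpha^n(t,Y_t)$ and $h^n_t=h(t,X_{\tau(t)},\mu_t,\alpha^n(t,Y_t))$ converge in the weak$^*$ topology of $L^\infty(dt\otimes\mathbb W)$. The first limit is $U$-valued and measurable with respect to $(t,Y_t)$, so it equals $\alpha(t,Y_t)$ for a feedback $\alpha$. The second limit is a delay functional $\bar h$. By convexity, $\bar h_t\ge h(t,X_{\tau(t)},\mu_t,\alpha(t,Y_t))$ almost everywhere.

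Put
\[
B^n_t=X_t-\xi_0-\int_0^t\big[b(s,X_{\tau(s)},\mu^n_s)+\alpha^n(s,Y_s)\big]ds,
\]
and define $B^\infty$ in the same way from $\mu$ and $\alpha$. By Lemma \ref{compact} and the Lipschitz condition, $B^n_t\to B^\infty_t$ in $L^2(\mathbb W)$. Let $s<t$ and $\lambda\in\R^d$, and let $F$ be a bounded Borel function of the path up to time $s$. Then
\[
\E_{\mathbb W}\big[L_nFe^{i\lambda\cdot(B^n_t-B^n_s)}\big]=e^{-|\lambda|^2(t-s)/2}\,\E_{\mathbb W}[L_nF].
\]
Here $L_n$ converges weakly and the other factor converges strongly, so the identity passes to the limit. Thus $B^\infty$ is a Brownian motion under $L\mathbb W$ in the canonical filtration. By Theorem \ref{adm}, $L\mathbb W$ is the law of the state for $\alpha$.

Finally, Lemma \ref{compact} gives $\int_0^Th^n_t\,dt\to\int_0^T\bar h_t\,dt$ in $L^2(\mathbb W)$. Let $\nu$ be the law of $X_T$ under $L\mathbb W$. Using the Lipschitz condition once more, we obtain
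\[
\lim_{n\to\infty}\mathcal J(\alpha^n)=\E_{\mathbb W}\Big[L\Big(\int_0^T\bar h_t\,dt+\Phi(X_T,\nu)\Big)\Big]\ge\mathcal J(\alpha).
\]
So $\alpha$ is optimal. The last assertion follows from Theorem \ref{adm}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} S. Bachmann, Well-posedness and stability for a class of stochastic delay differential equations with singular drift, arXiv:1608.07534.

\bibitem{BHP} D. Ba\~nos, H. H. Haferkorn and F. Proske, Strong uniqueness of singular stochastic delay equations, arXiv:1707.02271.

\bibitem{BPX} J. H. Bramble, J. E. Pasciak and J. Xu, Parallel multilevel preconditioners, \emph{Math. Comp.} 55 (1990), 1--22.

\bibitem{BGM} D. C. Brydges, G. Guadagni and P. K. Mitter, Finite range decomposition of Gaussian processes, \emph{J. Stat. Phys.} 115 (2004), 415--449.

\bibitem{Da} A. M. Davie, Uniqueness of solutions of stochastic differential equations, \emph{Int. Math. Res. Not.} (2007), Art. ID rnm124.

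\bibitem{DS} N. Dunford and J. T. Schwartz, \emph{Linear Operators, Part II}, Interscience, 1963.

\bibitem{Fl} W. H. Fleming, Optimal control of partially observable diffusions, \emph{SIAM J. Control} 6 (1968), 194--214.

\bibitem{GXZ} H. Guo, J. Xiong and J. Zheng, Stochastic maximum principle for generalized mean-field delay control problem, arXiv preprint, August 2017.

\bibitem{HR} E. Hess-Childs and K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{KR} N. V. Krylov and M. R\"ockner, Strong solutions of stochastic equations with singular time dependent drift, \emph{Probab. Theory Related Fields} 131 (2005), 154--196.

\bibitem{LZ} D. Luo and G. Zhao, Strong solvability and its failure for critical SDEs, arXiv:2610.41128.

\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.

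\bibitem{Pi} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, \emph{Theory Probab. Appl.} 20 (1975), 416--418.

\bibitem{Ve} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, \emph{Math. USSR Sb.} 39 (1981), 387--403.

\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR Sb.} 22 (1974), 129--149.

\end{thebibliography}

\end{document}
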